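# Minimax Optimal Recursive Reinforcement Learning via Shared Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper introduces RBPI-LCB, an algorithm that learns near-optimal policies in recursive Markov decision processes with multiple exits. RBPI-LCB treats the call stack as a high-level state and uses the same samples for all stacks. Consider a process with $S$ nodes, $A$ actions and $E$ exits in which every policy terminates within $T$ steps in expectation. We prove that $\widetilde{\mathcal O}(SA\min\{E,T\}\,T^4/\varepsilon^2)$ queries to a generative model suffice, and we give a lower bound that matches up to logarithmic factors for $E\ge4$. The running time is polynomial for every fixed $E$. Under the randomized exponential time hypothesis, the degree of this polynomial has to grow linearly with $E$. Efficient PAC learning was previously known only for a single exit.

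## 1 Introduction

In recursive reinforcement learning, the environment consists of Markov decision processes (MDPs) that call one another like the procedures of a program. A call ends at one of several exits, which plays the role of a return value. Such a recursive MDP (RMDP) has a finite description but infinitely many states, since the state includes the call stack. RMDPs model probabilistic programs, context-free reward specifications and task hierarchies of unbounded depth (Etessami and Yannakakis, 2015; Hahn et al., 2022).

The difficulty of an RMDP depends on its number of exits. With one exit, an optimal policy can ignore the stack. For this case Hahn et al. (2022) prove efficient PAC learnability, given a bound on the expected termination time. With several exits, the best action may depend on the entire stack. Here they establish learnability only under additional assumptions, including a downward drift of the stack height, and without any guarantee of efficiency. This leaves open whether multi-exit RMDPs are efficiently PAC-learnable, and how many samples they require.

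We answer both questions with an algorithm called RBPI-LCB, for recursive best policy identification with lower confidence bounds. Our starting point is an idea of Jonsson et al. (2026) for two-level hierarchies. When high-level transitions are compositions of one shared low-level kernel, high-level errors can be bounded by accumulating low-level confidence widths, and no high-level state needs data of its own. We apply this idea with the stack as the high-level state. To make it sharp and computable, we summarize each stack by the estimated values of its exits, and we reduce variance in a way that allows these summaries to change during learning.

Let $T$ bound the expected termination time and let $\varepsilon\le1$. We prove three results.

- RBPI-LCB has sample complexity $\widetilde{\mathcal O}(SA(E\wedge T)T^4/\varepsilon^2)$. Its running time is $(2T/\varepsilon)^{\mathcal O(E)}$ times a polynomial. It needs no drift condition and no assumption about models other than the true one.
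- Every algorithm needs $\widetilde\Omega(SA(E\wedge T)T^4/\varepsilon^2)$ samples. A discounted MDP with effective horizon $T$ needs $\widetilde\Theta(SAT^3/\varepsilon^2)$ samples (Azar et al., 2013; Sidford et al., 2018), so recursion costs a factor $(E\wedge T)\,T$.
- The exponent $\mathcal O(E)$ in the running time cannot be improved to $o(E)$, unless the randomized exponential time hypothesis fails.

Section 2 defines the learning problem, and Section 3 explains how we represent stacks. Section 4 presents the algorithm and its guarantee, and Section 5 states the lower bounds. Section 6 compares with earlier work, and Section 7 lists the remaining questions. The proofs are in the appendices.

**Notation.** We write $[n]=\{1,\dots,n\}$, $a\wedge b=\min\{a,b\}$ and $a\vee b=\max\{a,b\}$. The indicator of an event is $\mathbb I(\cdot)$. The symbols $\widetilde{\mathcal O}$, $\widetilde\Omega$ and $\widetilde\Theta$ hide logarithmic factors.

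## 2 Recursive Reinforcement Learning

An RMDP $\mathcal M$ has a set $\mathcal S$ of $S$ nodes, a set $\mathcal A$ of $A$ actions, a set $\mathcal C$ of $C$ calls, and exits $[E]$. Each call $c$ has an entry node $\mathrm{en}(c)\in\mathcal S$, and a return node $\mathrm{ret}(c,e)\in\mathcal S$ for each exit $e$. The set of *outcomes* is the disjoint union $\Omega=\mathcal S\cup\mathcal C\cup[E]$. The transition kernel $\mathcal P(\cdot|s,a)$ is a distribution on $\Omega$, and the reward is $\mathcal R(s,a)\in[-1,1]$.

A configuration consists of a stack of calls and a node $s$. In one step the agent selects an action $a$, receives $\mathcal R(s,a)$ and observes $\omega\sim\mathcal P(\cdot|s,a)$.

- If $\omega$ is a node, the process moves to that node.
- If $\omega$ is a call $c$, the process pushes $c$ and moves to $\mathrm{en}(c)$.
- If $\omega$ is an exit $e$, the process pops the top call $c$ and moves to $\mathrm{ret}(c,e)$. If the stack is empty, it terminates instead.

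The usual definition in terms of components and boxes is a special case. One merges the components, counts return ports as nodes and call ports as calls, and numbers the exits of each component from $1$. Then $E$ is the largest number of exits of a component.

Policies may be randomized and history-dependent. Let $V^\pi$ be the expected total reward of a policy $\pi$ from a fixed node $s_1$ with empty stack, and let $V^*=\sup_\pi V^\pi$. Our only assumption is the time bound that Hahn et al. (2022) use for one exit.

**Assumption 2.1.** *There is a known integer $T\ge 1$ such that, from each node with empty stack, each policy terminates within $T$ steps in expectation.*

The learner knows everything except $\mathcal P$. It has a generative model, which answers a query $(s,a)$ with an independent draw from $\mathcal P(\cdot|s,a)$. An algorithm is $(\varepsilon,\delta)$-PAC if, with probability at least $1-\delta$, it returns a policy $\widehat\pi$ and a number $\widehat V$ such that $V^*-V^{\widehat\pi}\le\varepsilon$ and $|V^*-\widehat V|\le\varepsilon$. Its sample complexity $\tau$ is the number of queries.

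**Estimating expectations.** Let $\mathcal D$ be a batch of $N\ge2$ outcomes and let $Y\in\mathbb R^\Omega$. Write $\widehat\mu$ and $\widehat\sigma^2$ for the sample mean and unbiased sample variance of $Y$ on $\mathcal D$. Given $\iota\ge1$, define

$$\mathrm{LCB}(\mathcal D,Y)=\widehat\mu-\widehat\sigma\sqrt{2\iota/N}-10\|Y\|_\infty\,\iota/N .$$

Appendix E derives the following from the empirical Bernstein inequality.

**Lemma 2.2.** *Let $Y$ be fixed, let $\mathcal D$ be i.i.d., and let $\mu$ and $\sigma^2$ be the true mean and variance of $Y$. With probability at least $1-6e^{-\iota}$,*

$$0\le\mu-\mathrm{LCB}(\mathcal D,Y)\le3\sigma\sqrt{\iota/N}+32\|Y\|_\infty\,\iota/N.\tag{1}$$

## 3 Stacks as High-Level States

Since $\mathcal P$ does not depend on the stack, one query $(s,a)$ yields a transition from every configuration with node $s$. This section builds a finite representation that lets us use the query for all of them at once. Fix $\varepsilon\in(0,1]$ and set

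$$\ell=\lceil4\log(8T/\varepsilon)\rceil,\qquad D=T\ell,\qquad H=TD,\qquad K=4H\ell,\qquad\eta=1/\lceil4T/\varepsilon\rceil .$$

**The truncated process.** We define an MDP $\widetilde{\mathcal M}$ by limiting the stack height and attaching a counter to each pending call. A *live* state is a triple $z=(\kappa,k,s)$. Here $\kappa=(c_1,k_1)\cdots(c_d,k_d)$ has height $|\kappa|=d<D$, and all counters lie in $[K]$. There is also a terminal state $\bot$. The initial state is $z_1=(\emptyset,K,s_1)$. Rewards and outcome probabilities are those of $\mathcal M$, and outcome $\omega$ leads to

$$z\cdot\omega=\begin{cases}(\kappa,\;k-1,\;s')&\text{if }\omega=s'\in\mathcal S,\\ (\kappa\,(c,k-1),\;k-1,\;\mathrm{en}(c))&\text{if }\omega=c\in\mathcal C,\\ ((c_1,k_1)\cdots(c_{d-1},k_{d-1}),\;k_d,\;\mathrm{ret}(c_d,e))&\text{if }\omega=e\in[E].\end{cases}$$

The successor is $\bot$ instead if the counter reaches $0$, if the height reaches $D$, or if an exit is taken at height $0$. Counters are functions of the history, so policies transfer between $\mathcal M$ and $\widetilde{\mathcal M}$, with arbitrary actions after truncation. Let $\widetilde V^\pi$ and $\widetilde V^*$ denote values in $\widetilde{\mathcal M}$.

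**Lemma 3.1.** *The MDP $\widetilde{\mathcal M}$ is finite and acyclic. Each policy reaches $\bot$ within $H$ expected steps from any state, and within $T$ expected steps from $z_1$. Each policy satisfies $|V^\pi-\widetilde V^\pi(z_1)|\le\varepsilon/64$.*

**Exit values.** Let $\mathcal G=\eta\mathbb Z\cap[-H,H]$, and let $\lfloor y\rfloor_{\mathcal G}$ be the largest element of $\mathcal G$ that is at most $y\vee(-H)$. Then

$$(y-\eta)\wedge H\le\lfloor y\rfloor_{\mathcal G}\le y\vee(-H).\tag{2}$$

A *label* $x=(d,v)$ consists of a height $0\le d<D$ and a vector $v\in\mathcal G^E$ of exit values. Let $\mathcal X$ be the set of labels. We store tables $W_k:\mathcal X\times\mathcal S\to\mathcal G$ for $k\in[K]$. By convention, $W_0=0$ and all entries at height $D$ are $0$. The *backup vector* $Y_{k,x}\in\mathbb R^\Omega$ of $x=(d,v)$ is computed from $W_{k-1}$ as

$$Y_{k,x}(s')=W_{k-1}(x,s'),\qquad Y_{k,x}(c)=W_{k-1}\big((d+1,v^c),\mathrm{en}(c)\big),\qquad Y_{k,x}(e)=v_e,\tag{3}$$

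where $v^c_e=W_{k-1}(x,\mathrm{ret}(c,e))$. The next lemma says that any such tables, accurate or not, represent a function on $\widetilde{\mathcal M}$ whose next-state values are exactly the backup vectors.

**Lemma 3.2.** *For any tables $W_1,\dots,W_K$, there is a label $x(z)$ for each live state $z=(\kappa,k,s)$ such that the function $V(z)=W_k(x(z),s)$, with $V(\bot)=0$, satisfies*

$$Y_{k,x(z)}(\omega)=V(z\cdot\omega)\qquad\forall\omega\in\Omega .$$

*Along a run, the label can be maintained with $E$ table lookups per step.*

**Many exits.** If $D|\mathcal G|^E>(C+1)^D$, it is cheaper to let $\mathcal X$ be the set of stacks of height less than $D$. In that case we use a single counter, which decreases at every step including returns. We let $Y_{k,x}(\omega)$ be the entry of $W_{k-1}$ at the successor configuration, or $0$ if the successor is $\bot$. Appendix A proves Lemmas 3.1 and 3.2 for both choices of labels, and the remaining analysis does not distinguish between them. We may therefore assume $|\mathcal X|\le D|\mathcal G|^E\wedge(C+1)^D$.

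## 4 The RBPI-LCB Algorithm

RBPI-LCB runs for $\ell$ epochs and fills new tables $W^j_1,\dots,W^j_K$ in each epoch $j$. To estimate the mean of a backup vector $Y$, it writes $Y=Y'+(Y-Y')$, where $Y'$ is a backup vector from the previous epoch. The mean of $Y'$ is estimated on a long batch $\mathcal D^j$ that is drawn once per epoch. The mean of $Y-Y'$ is estimated on a short batch $\mathcal D^j_k$ that is drawn for each table.

The label of a stack changes between epochs, so the current label does not determine a good reference $Y'$. The algorithm therefore tries the whole set $\mathcal Y^{j-1}$ of previous backup vectors and keeps the best lower bound:

$$\begin{aligned}Q^j_k(x,s,a)&=\mathcal R(s,a)+\max_{Y'\in\mathcal Y^{j-1}}\Big[\mathrm{LCB}\big(\mathcal D^j(s,a),Y'\big)+\mathrm{LCB}\big(\mathcal D^j_k(s,a),Y^j_{k,x}-Y'\big)\Big],\\ W^j_k(x,s)&=\Big\lfloor\max_aQ^j_k(x,s,a)\Big\rfloor_{\mathcal G}.\end{aligned}\tag{4}$$

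Let $x^j(z)$ and $V^j(z)$ be the labels and the function that Lemma 3.2 associates with the tables of epoch $j$. The policy $\pi^j$ selects in state $z=(\kappa,k,s)$ an action that maximizes $Q^j_k(x^j(z),s,\cdot)$.

> **Algorithm 1: RBPI-LCB**
>
> **Input:** $\varepsilon$, $\delta$, $T$ and a generative model of $\mathcal M$.
>
> 1. Set $M=K|\mathcal X|$, $\ \iota=\log(12\ell SAM^2/\delta)$, $\ n=\lceil5000H\iota\rceil$ and $\mathcal Y^0=\{0\}$.
> 2. For $j=1,\dots,\ell$:
>    - Draw a batch $\mathcal D^j(s,a)$ of size $n/\eta^2$ for each $(s,a)$.
>    - For $k=1,\dots,K$:
>      - Compute $Y^j_{k,x}$ from $W^j_{k-1}$ for each $x\in\mathcal X$.
>      - Draw a batch $\mathcal D^j_k(s,a)$ of size $n$ for each $(s,a)$.
>      - Compute $Q^j_k$ and $W^j_k$ using (4).
>    - Set $\mathcal Y^j=\{Y^j_{k,x}:k\in[K],\,x\in\mathcal X\}$.
> 3. Return $\widehat\pi=\pi^\ell$ and $\widehat V=V^\ell(z_1)$.

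**Analysis of RBPI-LCB.** Our main upper bound is proved in Appendix B.

**Theorem 4.1.** *Under Assumption 2.1, for each $\varepsilon\in(0,1]$ and $\delta\in(0,1)$, RBPI-LCB is $(\varepsilon,\delta)$-PAC with sample complexity*

$$\tau=\mathcal O\left(\frac{SAT^4\ell^4}{\varepsilon^2}\Big(\ell\,\big(E\wedge T\log(C+2)\big)+\log\frac{SA}\delta\Big)\right).$$

*It performs $\mathcal O(\tau)+SA|\Omega|\,(2T/\varepsilon)^{\mathcal O(E)}$ arithmetic operations.*

Values in $\widetilde{\mathcal M}$ can be of order $T^2$, so a uniform error bound over all states would be too weak. The proof shows instead that the error in each state is at most $1.5\eta$ times the expected remaining time in that state.

## 5 Lower Bounds

**Sample complexity.** Appendix C shows that the dependence on $S$, $A$, $E$, $T$ and $\varepsilon$ in Theorem 4.1 is simultaneously optimal, up to logarithmic factors.

**Theorem 5.1.** *There are universal constants $c_0,T_0>0$ with the following property. Let $S\ge28$, $A\ge3$, $4\le E\le S$, $T\ge T_0$, $\varepsilon\in(0,1]$ and $\delta\le1/20$. Consider the RMDPs that satisfy Assumption 2.1 and have at most $S$ nodes, $S$ calls, $A$ actions and $E$ exits. Each algorithm that is $(\varepsilon,\delta)$-PAC on this class satisfies, on some instance,*

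$$\mathbb E[\tau]\ge c_0\,\frac{SA\,(E\wedge T)\,T^4}{\varepsilon^2\log(E\wedge T)} .$$

The hard instances use the stack in two ways. About $T$ pending calls store a prize of order $T^2$, which is released by an event that has probability about $1/T^2$ per step. On top of these calls, the agent writes one guess for each pair of exits. The value of an action then becomes the $\ell_1$-norm of an unknown vector of dimension of order $E\wedge T$.

**Running time.** Appendix D shows that the exponent of the running time has the right order. Let $|\mathcal M|=A+|\Omega|$.

**Theorem 5.2.** *Unless the randomized exponential time hypothesis fails, no $(\varepsilon,1/3)$-PAC algorithm runs in time $f(E)\,(|\mathcal M|T/\varepsilon)^{o(E)}$ for a computable function $f$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, none runs in time polynomial in $|\mathcal M|$, $T$ and $1/\varepsilon$. Both statements hold even if $\mathcal P$ is known.*

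## 6 Related Work

RMDPs were introduced by Etessami and Yannakakis (2015). They show that with multiple exits and no time bound, optimal termination probabilities cannot even be approximated. Their reduction writes a word on the stack and reads it back through the exits, and both of our lower bounds use this device.

The closest work is that of Hahn et al. (2022). Their Theorem 2 gives PAC learnability for multiple exits when all models near the true one terminate, have bounded values and have a falling expected stack height. Their efficient guarantee is for one exit, and it also requires nearby models to terminate. Theorem 4.1 removes these requirements and extends efficiency to every fixed number of exits. To our knowledge, no minimax sample complexity was known for RMDPs.

Equation (3) is a truncated and discretized form of the exit-value equations of Hahn et al. Planning for a collection of exit values goes back to Hauskrecht et al. (1998) and Parr (1998), and it also appears in the exit profiles of Wen et al. (2020).

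Jonsson et al. (2026) study two-level hierarchies with fixed horizons and given subproblem rewards. From them we take the principle that shared dynamics remove the dependence on the number of high-level states, together with an error function that accumulates low-level confidence widths. Their $\ell_1$ confidence sets would cost a factor $|\Omega|$ in our setting, which the labels reduce to $E\wedge T$.

Lee and Jamieson (2026) share a kernel across the augmented states of an MDP with delayed observations. Their union bound over action queues is analogous to our treatment of many exits. We follow them in reducing a lower bound to $\ell_1$-norm estimation. Lemma F.1 is a version of their estimation bound, based on the moment matching method of Lepski et al. (1999) and Cai and Low (2011).

Our analysis also builds on the total variance argument of Azar et al. (2013) and the pessimistic variance-reduced value iteration of Sidford et al. (2018). Zhang et al. (2020) apply Bernstein bounds to both a reference and a correction, and Zhang et al. (2021) bound the total variance of an estimation error by the error itself. The ingredients specific to our setting are the truncation lemma, the maximum over references in (4), and the contraction relative to the remaining time.

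## 7 Discussion

Under a bound on the expected termination time, the sample complexity of recursive reinforcement learning grows at most linearly with the number of exits, while the running time grows exponentially. Some questions remain. Theorem 5.1 does not cover $E\le3$, and we have not treated accuracies $\varepsilon>1$ or optimized logarithmic factors. RBPI-LCB also relies on a generative model. The lower bounds extend to learners that only collect episodes, with $\tau$ counting steps, since a generative model can simulate episodes. We do not know whether such learners can attain the same rate for all $\varepsilon\le1$.

## A Properties of the Truncated Process

We first show that Assumption 2.1 controls the stack height without a drift condition.

**Lemma A.1.** *Fix a policy in $\mathcal M$. From a configuration of height $d$, the expected number of remaining steps is at most $T(d+1)$. From the empty stack, the probability of ever reaching height $d$ is at most $Te^{-d/T}$.*

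*Proof.* Condition on a history that ends at node $s$ and height $d$. Until the first exit taken at height $d$, the run is distributed as a run from $s$ with empty stack under some policy. This segment therefore lasts at most $T$ steps in expectation. The remaining run consists of $d+1$ such segments, which proves the first claim.

Now start from the empty stack. Let $n_d$ be the expected number of steps taken at height at least $d$. Let $f_d$ be the expected number of pushes that raise the height to $d$, with $f_0=1$. The segment bound gives $n_d\le Tf_d$. Each segment begins with a step at height exactly $d$, so $n_d-n_{d+1}\ge f_d\ge n_d/T$. Hence $n_d\le T(1-1/T)^d$. The probability of reaching height $d$ is at most $n_d$. ∎

*Proof of Lemma 3.1.* The quantity $3^k+\sum_{i\le d}3^{k_i}$ decreases at each step, so $\widetilde{\mathcal M}$ is acyclic. With a single counter, $k$ itself decreases. The time bounds follow from Lemma A.1, since live states have height at most $D-1$ and truncation only shortens a run.

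After $t$ steps from $z_1$, every counter is at least $K-t$. A run of $\mathcal M$ is therefore cut short only if it reaches height $D$, or if it takes $K$ steps at heights below $D$ and is still running.

The first event has probability at most $Te^{-\ell}$. For the second, split the $K$ steps into $2\ell$ blocks of length $2H$. By Markov's inequality, a run that begins a block at height below $D$ survives the block with probability at most $1/2$. The second event thus has probability at most $4^{-\ell}\le Te^{-\ell}$.

When a run is cut short, its height is at most $D$, so at most $T(D+1)\le2H$ steps remain in expectation. Consequently

$$|V^\pi-\widetilde V^\pi(z_1)|\le4HTe^{-\ell}=4T^3\ell e^{-\ell}\le_{(a)}8T^3e^{-3\ell/4}\le_{(b)}8T^3\Big(\frac\varepsilon{8T}\Big)^3\le\frac\varepsilon{64}.$$

Step $(a)$ uses $\ell e^{-\ell/4}\le2$, and step $(b)$ uses the definition of $\ell$. ∎

*Proof of Lemma 3.2.* If labels are stacks, the claim holds by definition. Otherwise define exit vectors recursively by $v(\emptyset)=0$ and

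$$v\big(\kappa\,(c,k)\big)_e=W_k\big((|\kappa|,v(\kappa)),\mathrm{ret}(c,e)\big),$$

and let $x(z)=(|\kappa|,v(\kappa))$. We check the three cases of (3).

- For a node $s'$, the label is unchanged and the counter becomes $k-1$.
- For a call $c$, the new exit vector $v(\kappa\,(c,k-1))$ equals $v^c$ and the counter becomes $k-1$.
- For an exit $e$ at positive height, the recursion gives $v(\kappa)_e=V(z\cdot e)$.

Whenever $z\cdot\omega=\bot$, both sides are $0$, by our conventions and because $v(\emptyset)=0$. To maintain the label, one saves it and computes $v^c$ at each call, and restores it at the matching return. ∎

## B Proof of Theorem 4.1

Let $\mathcal E$ be the event that (1) holds for every LCB computed by the algorithm. Appendix E shows that $\mathbb P(\mathcal E)\ge1-\delta$. We work under $\mathcal E$ and set $V^0=0$.

**Lemma B.1.** *For each $j\ge1$ we have $V^j\le\widetilde V^{\pi^j}\le\widetilde V^*$.*

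*Proof.* For every $Y'$, the two LCBs in (4) sum to at most the true mean of $Y^j_{k,x}$. Let $z$ be a live state with node $s$, and let $a=\pi^j(z)$. Lemma 3.2 and (2) give

$$V^j(z)\le(-H)\vee\Big(\mathcal R(s,a)+\sum_\omega\mathcal P(\omega|s,a)V^j(z\cdot\omega)\Big).$$

By Lemma 3.1, $\widetilde V^{\pi^j}\ge-H$ and $\widetilde{\mathcal M}$ is acyclic. The claim follows by backward induction. ∎

Fix a deterministic optimal policy $\pi^*$ of $\widetilde{\mathcal M}$. For a function $f$ with $f(\bot)=0$ and a live state $z$ with node $s$, we use the following notation.

- $Pf(z)$ and $\sigma_f(z)$ are the mean and standard deviation of $f(z\cdot\omega)$ for $\omega\sim\mathcal P(\cdot|s,\pi^*(z))$.
- $\langle f\rangle(z)$ is the expected sum of $f$ over the live states visited by $\pi^*$ from $z$, including $z$ itself.
- $U=\langle1\rangle$ is the expected remaining time, so that $1\le U\le H$ and $U(z_1)\le T$.

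Telescoping gives $\langle f-Pf\rangle=f$. Applying this identity to $f^2$, and then using the Cauchy–Schwarz inequality, we obtain

$$\langle\sigma_f^2\rangle=\langle f^2-(Pf)^2\rangle-f^2,\qquad\langle\sigma_f\rangle\le\sqrt{U\,\langle f^2-(Pf)^2\rangle}.\tag{5}$$

Let $\Delta^j=\widetilde V^*-V^j$. For $j\ge1$, define the one-step width

$$B^j=\eta+3\eta\,\sigma_{V^{j-1}}\sqrt{\frac\iota n}+\frac{32\eta^2H\iota}n+3\,\sigma_{V^j-V^{j-1}}\sqrt{\frac\iota n}+\frac{32\iota}n\,\|V^j-V^{j-1}\|_\infty$$

and the error function $L^j=\langle B^j\rangle$. Let $\alpha_j$ be the maximum of $L^j/U$ over the finitely many live states, and let $\alpha_0=1$.

**Lemma B.2.** *For each $j\ge0$ we have $|\Delta^j|\le\alpha_jU$ and $\langle\sigma_{\Delta^j}\rangle\le\alpha_j\sqrt{2H}\,U$.*

*Proof.* For $j=0$ we have $\Delta^0=\widetilde V^*$ and $|\widetilde V^*|\le U\le H$. The Bellman equation gives $|\widetilde V^*-P\widetilde V^*|\le1$. Hence $(\widetilde V^*)^2-(P\widetilde V^*)^2\le2H$, and (5) yields the second claim.

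Let $j\ge1$ and fix a live state $z=(\kappa,k,s)$. By Lemma 3.2, the vector $Y'(\omega)=V^{j-1}(z\cdot\omega)$ belongs to $\mathcal Y^{j-1}$, and $Y^j_{k,x^j(z)}(\omega)=V^j(z\cdot\omega)$. Inserting this $Y'$ and the action $\pi^*(z)$ in (4), and using (1) and (2), we get

$$V^j(z)\ge H\wedge\big(\mathcal R(s,\pi^*(z))+PV^j(z)-B^j(z)\big).$$

We have $\widetilde V^*\le H$, and $\Delta^j\ge0$ by Lemma B.1. It follows that

$$0\le\Delta^j\le B^j+P\Delta^j .$$

Telescoping gives $\Delta^j\le L^j\le\alpha_jU\le\alpha_jH$, which is the first claim. Moreover,

$$(\Delta^j)^2-(P\Delta^j)^2=(\Delta^j-P\Delta^j)(\Delta^j+P\Delta^j)\le2\alpha_jH\,B^j .$$

By (5), $\langle\sigma_{\Delta^j}\rangle\le\sqrt{2\alpha_jH\,UL^j}\le\alpha_j\sqrt{2H}\,U$. ∎

The next lemma shows that the error per remaining step contracts from one epoch to the next.

**Lemma B.3.** *For each $j\ge1$ we have $\alpha_j\le1.2\,\eta+\alpha_{j-1}/7$.*

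*Proof.* We have $V^{j-1}=\Delta^0-\Delta^{j-1}$ and $V^j-V^{j-1}=\Delta^{j-1}-\Delta^j$. Lemma B.2 and the triangle inequality for standard deviations give

$$\langle\sigma_{V^{j-1}}\rangle\le(1+\alpha_{j-1})\sqrt{2H}\,U,\qquad\langle\sigma_{V^j-V^{j-1}}\rangle\le(\alpha_j+\alpha_{j-1})\sqrt{2H}\,U,$$

as well as $\|V^j-V^{j-1}\|_\infty\le(\alpha_j+\alpha_{j-1})H$. Therefore

$$\begin{aligned}\alpha_j&\le_{(a)}\eta+3\eta(1+\alpha_{j-1})\sqrt{\frac{2H\iota}n}+\frac{32\eta^2H\iota}n+(\alpha_j+\alpha_{j-1})\left(3\sqrt{\frac{2H\iota}n}+\frac{32H\iota}n\right)\\&\le_{(b)}1.07\,\eta+0.06\,\alpha_{j-1}+0.07\,(\alpha_j+\alpha_{j-1}).\end{aligned}$$

Step $(a)$ inserts the three bounds in $L^j/U$. Step $(b)$ uses $H\iota/n\le1/5000$ and $\eta\le1$. Solving for $\alpha_j$ proves the lemma. ∎

We can now prove the theorem. Since $\eta\ge\varepsilon/(5T)$, we have $7^{-\ell}\le(\varepsilon/8T)^4\le\eta/10$. Lemma B.3 then gives $\alpha_\ell\le1.4\eta+7^{-\ell}\le1.5\eta$. By Lemmas B.1 and B.2,

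$$\widehat V\le\widetilde V^{\widehat\pi}(z_1)\le\widetilde V^*(z_1)\le\widehat V+1.5\,\eta T\le\widehat V+3\varepsilon/8 .$$

By Lemma 3.1, both $V^*-V^{\widehat\pi}$ and $|V^*-\widehat V|$ are at most $3\varepsilon/8+\varepsilon/32<\varepsilon$.

The number of queries is

$$\tau=\ell\,SA\,n\,(\eta^{-2}+K)=\mathcal O\big(SAT^4\ell^4\iota/\varepsilon^2\big).$$

The logarithms of $K$, $D$ and $|\mathcal G|$ are all $\mathcal O(\ell)$. Hence $\log M=\mathcal O(\ell\,(E\wedge T\log(C+2)))$, which gives the stated bound.

Given the histogram of a batch, each LCB costs $\mathcal O(|\Omega|)$ operations, and there are at most $2\ell SAM^2$ of them. Forming the backup vectors costs $\mathcal O(\ell M|\Omega|E)$ operations. Since $M\le KD|\mathcal G|^E=(2T/\varepsilon)^{\mathcal O(E)}$, the bound on the running time follows. ∎

## C Proof of Theorem 5.1

**The instances.** Set

$$t=\lfloor T/6\rfloor,\qquad p=1/t,\qquad I=\lfloor S/4\rfloor,\qquad m=(\lfloor E/2\rfloor-1)\wedge\lfloor t/2\rfloor\wedge\lfloor S/28\rfloor .$$

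Then $m\ge1$ and $m=\Theta(E\wedge T)$. The exits are $\mathsf{win}$, $\mathsf{lose}$ and the pairs $(j,b)\in[m]\times\{\pm1\}$. An instance is specified by vectors $\theta_{i,a}\in[-1,1]^m$ for $i\in[I]$ and $a\in[A]$. We write $\|\theta\|=\frac1m\sum_j|\theta_j|$.

There are three types of calls: *prize* calls, and *sign* calls with sign $+1$ or $-1$. Calls of the same type share their return nodes. The remaining nodes are $s_1$, $y$, and $w_i,u_i$ for $i\in[I]$. The reward is $1$ at $y$ and $0$ elsewhere. The transitions are as follows.

1. At $s_1$ the process makes a prize call. Its entry is $s_1$ with probability $1-p$, and $w_i$ with probability $p/I$ for each $i$.
2. At $w_i$, action $1$ moves to $u_i$. Any other action takes exit $\mathsf{lose}$ with probability $p$, and otherwise makes a sign call with entry $w_i$. The sign is $+1$ for action $2$ and $-1$ for the remaining actions.
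3. At $u_i$, action $a$ stays at $u_i$ with probability $1-p$ and takes exit $\mathsf{lose}$ with probability $p-p^2$. With probability $p^2$ it causes a *trigger*, which takes exit $(j,b)$ with conditional probability $(1+b\,\theta_{i,a,j})/(2m)$.
4. The return nodes of a sign call exit at once. They pass on $\mathsf{win}$ and $\mathsf{lose}$ unchanged, and turn $(j,b)$ into $(j-1,b)$ for $j\ge2$. They turn $(1,b)$ into $\mathsf{win}$ if $b$ is the sign of the call, and into $\mathsf{lose}$ otherwise.
5. The return node of a prize call for $\mathsf{win}$ moves to $y$. Its other return nodes take exit $\mathsf{lose}$. At $y$ the process takes exit $\mathsf{win}$ with probability $p$ and stays otherwise.

There are $2+2I+3(2m+2)\le S$ nodes and $3I+1\le S$ calls. In the usual terminology, this is one component with three boxes and $\mathcal O(S)$ vertices.

A run from $s_1$ first pushes $F$ prize calls, where $\mathbb E[F]=t$, and selects a uniform index $i$ independent of $F$. The agent then pushes signs. A trigger $(j,b)$ *wins* if the $j$-th sign from the top exists and equals $b$. Given $F$, a win yields expected reward $Ft$. All other runs yield $0$.

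Once $u_i$ is reached, a trigger occurs with probability $p$, whatever the actions. Each of the following six phases therefore lasts at most $t$ steps in expectation: pushing prize calls, pushing signs, waiting at $u_i$, popping signs, popping prize calls, and visiting $y$. For the last phase the bound is $p\cdot t\cdot t$. Starting with an empty stack from any other node takes at most $3t$ expected steps. Hence Assumption 2.1 holds.

**Lemma C.1.** *Each policy $\pi$ determines numbers $\lambda_{i,a}\ge0$, independent of $\theta$ and with $\sum_a\lambda_{i,a}\le1$, that have the following property. If $0<g\le1$ and each $i$ has an action $a_i$ with $\|\theta_{i,a_i}\|\ge\|\theta_{i,a}\|+g$ for all $a\ne a_i$, then*

$$V^*-V^\pi\ge\frac{tg}4\cdot\frac1I\sum_i(1-\lambda_{i,a_i}).$$

*Proof.* Let $q$ be the number of signs pushed, and define

$$\lambda_{i,a}=\mathbb E\big[F\,(1-p)^{-q}\,\mathbb I(\text{a trigger occurs under action }a)\,\big|\,i\big].$$

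The run does not depend on $\theta$ until the exit of a trigger is drawn, so $\lambda$ does not depend on $\theta$. While signs are being pushed, $(1-p)^{-q}\,\mathbb I(\text{no exit so far})$ is a nonnegative martingale that starts at $1$, given $F$ and $i$. Optional stopping gives $\sum_a\lambda_{i,a}\le\mathbb E[F]\,p=1$.

With $q$ signs, a trigger under action $a$ wins with probability at most $\phi(q)/(2m)$, where $\phi(q)=\sum_{j\le q\wedge m}(1+|\theta_{i,a,j}|)$. For $1\le q<m$ we have $p\le1/(2q+1)$, and hence

$$\frac{(1-p)\,\phi(q+1)}{\phi(q)}\ge(1-p)\Big(1+\frac1{2q}\Big)\ge1 .$$

Thus $(1-p)^q\phi(q)$ is largest at $q=m$, which implies

$$V^\pi\le\frac{t(1-p)^m}{2I}\sum_{i,a}\lambda_{i,a}\,(1+\|\theta_{i,a}\|).$$

Consider the policy that pushes the $m$ signs of $\theta_{i,a_i}$ in reverse order, moves to $u_i$ and then plays $a_i$. It attains the right-hand side with $\lambda_{i,a}=\mathbb I(a=a_i)$. Subtracting the two expressions and using $(1-p)^m\ge1/2$ proves the claim. ∎

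**A prior on instances.** Let $g=80\varepsilon/t$. Since $2m\le t$ and $\varepsilon\le1$, Lemma F.1 applies to $m$ and $g$ when $T_0$ is large enough. It provides distributions $\mu_0,\mu_1$ and an integer $h$. Independently for each $i$, draw $a_i$ uniformly from $[A]$, then draw $\theta_{i,a_i}$ from $\mu_1$ and the other vectors $\theta_{i,a}$ independently from $\mu_0$.

Let $\lambda$ be the numbers associated with the policy returned by the algorithm. By Lemma C.1, an $\varepsilon$-optimal policy satisfies $\frac1I\sum_i\lambda_{i,a_i}\ge0.95$. Since $\delta\le1/20$,

$$\frac1I\sum_i\mathbb E[\lambda_{i,a_i}]\ge0.9.\tag{6}$$

**The information in the queries.** Realize the generative model by drawing in advance an infinite list of trigger exits for each $(i,a)$. All other randomness, including which queries cause triggers, is independent of $\theta$. Let $N_i$ be the number of triggers observed at $u_i$. Each query causes a trigger with probability at most $p^2$, so $\sum_i\mathbb E[N_i]\le p^2\,\mathbb E[\tau]$.

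Fix $i$. Modify the algorithm so that it halts when it is about to read more than $hA/20$ triggers at $u_i$. Set $\lambda'_{i,a}=0$ in that case, and $\lambda'_{i,a}=\lambda_{i,a}$ otherwise. Let $Z_a=1$ if the modified algorithm reads more than $h$ entries of list $(i,a)$, and $Z_a=\lambda'_{i,a}$ otherwise. Then

$$\lambda'_{i,a}\le Z_a\le1,\qquad\sum_aZ_a\le1+A/20 .$$

Let $\mathbb E_a$ denote expectation given $a_i=a$. Let $\mathbb E_0$ denote expectation when all vectors $\theta_{i,\cdot}$ are drawn from $\mu_0$ and the prior at other indices is unchanged. The variable $Z_a$ depends on list $(i,a)$ only through its first $h$ entries. Everything else is independent of this list and has the same law under $\mathbb E_a$ and $\mathbb E_0$. Lemma F.1 therefore gives $\mathbb E_a[Z_a]\le\mathbb E_0[Z_a]+1/10$, and

$$\mathbb E[\lambda_{i,a_i}]\le\frac1A\sum_a\mathbb E_a[Z_a]+\mathbb P\Big(N_i>\frac{hA}{20}\Big)\le\frac1A+\frac1{20}+\frac1{10}+\frac{20\,\mathbb E[N_i]}{hA}.$$

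The first three terms sum to less than $1/2$. Averaging over $i$ and comparing with (6) yields

$$\mathbb E[\tau]\ge\frac{IAh\,t^2}{50}=\Omega\left(\frac{SA\,m\,t^4}{\varepsilon^2\log(2m)}\right).$$

This bound holds on average over the prior, so it holds for some instance. ∎

## D Proof of Theorem 5.2

We reduce from $k$-Clique. Take $k\ge2$ and a loopless graph on $[n]$ with at least one edge. The RMDP has the $E=2k$ exits $(i,b)\in[k]\times\{0,1\}$. Rewards are $0$ unless stated otherwise, and actions are duplicated so that all nodes have the same number.

1. At node $s_i$ with $i\in[k]$, action $x\in[n]$ makes a call $c_{i,x}$ with entry $s_{i+1}$.
2. From $s_{k+1}$ the process moves to a node $u_{i,j}$, where the pair $i<j$ is uniform.
3. At $u_{i,j}$ the agent selects an oriented edge $(y,y')$ of the graph. The process moves to $w_{i,y}$ or to $w_{j,y'}$, each with probability $1/2$.
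4. Node $w_{i,y}$ has reward $-y^2/(2n^2)$. It takes exit $(i,1)$ with probability $y/n$, and exit $(i,0)$ otherwise.
5. The return node of $c_{i,x}$ for exit $(i',b)$ has reward $\mathbb I(i=i')\,(bx/n-x^2/(2n^2))$ and takes the same exit.

Every run has at most $T=2k+3$ steps, and the RMDP has size polynomial in $n$ and $k$. Suppose that the agent pushes $x_1,\dots,x_k$ and the run visits $w_{i,y}$. The conditional expected total reward is then

$$-\frac{y^2}{2n^2}+\frac{x_iy}{n^2}-\frac{x_i^2}{2n^2}=-\frac{(x_i-y)^2}{2n^2}.$$

If the graph has a $k$-clique, the agent can push its vertices and select $(x_i,x_j)$ at $u_{i,j}$, so $V^*=0$. Otherwise, for every sequence $x_1,\dots,x_k$, some pair $(x_i,x_j)$ is not an edge. Any edge selected at $u_{i,j}$ differs from this pair in at least one coordinate, so

$$V^*\le-\binom k2^{-1}\frac1{4n^2}\le-\frac1{2k^2n^2}.$$

Let $\varepsilon=1/(8k^2n^2)$. Comparing $\widehat V$ with $-2\varepsilon$ decides $k$-Clique with bounded error. The kernel is explicit, so the generative model can be simulated.

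A learner with running time $f(E)(|\mathcal M|T/\varepsilon)^{o(E)}$ would thus decide $k$-Clique in randomized time $f'(k)\,n^{o(k)}$ for a computable $f'$. By the reduction of Chen et al. (2006), such an algorithm solves 3-SAT in randomized subexponential time, which contradicts the hypothesis. A learner with polynomial running time would place the NP-complete Clique problem in BPP. ∎

## E High-Probability Events

*Proof of Lemma 2.2.* We use Theorems 4 and 10 of Maurer and Pontil (2009). For $N\ge2$ i.i.d. variables in $[0,1]$, they show that each of the inequalities

$$\mu-\widehat\mu\le\widehat\sigma\sqrt{\frac{2\iota}N}+\frac{7\iota}{3(N-1)},\qquad\widehat\sigma\le\sigma+\sqrt{\frac{2\iota}{N-1}}$$

holds with probability at least $1-2e^{-\iota}$. Apply the first to $Y$ and to $-Y$, and the second to $Y$, after rescaling from an interval of length $2\|Y\|_\infty$. Since $N-1\ge N/2$, with probability at least $1-6e^{-\iota}$ we have

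$$|\mu-\widehat\mu|\le w:=\widehat\sigma\sqrt{2\iota/N}+10\|Y\|_\infty\,\iota/N,\qquad\widehat\sigma\le\sigma+4\|Y\|_\infty\sqrt{\iota/N}.$$

Hence $0\le\mu-\mathrm{LCB}(\mathcal D,Y)\le2w$. Inserting the bound on $\widehat\sigma$ gives (1). ∎

It remains to bound the probability of $\mathcal E$. The set $\mathcal Y^{j-1}$ is determined before $\mathcal D^j$ is drawn. Each vector $Y^j_{k,x}-Y'$, for every label $x\in\mathcal X$, is determined before $\mathcal D^j_k$ is drawn. Lemma 2.2 therefore applies, conditionally on the past, to each of the at most $\ell SA(M+M^2)$ LCBs. A union bound gives

$$\mathbb P(\mathcal E^c)\le12\,\ell SAM^2e^{-\iota}=\delta .$$

Since $\mathcal E$ covers all labels, it also covers the data-dependent labels $x^j(z)$ used in Appendix B.

## F A Moment Matching Lemma

A *draw from* $\theta\in[-1,1]^m$ is a pair $(j,b)\in[m]\times\{\pm1\}$ selected with probability $(1+b\theta_j)/(2m)$.

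**Lemma F.1.** *There is a universal constant $c\in(0,1/2]$ with the following property. Let $m\ge1$ and $0<g\le c/\log(2m)$, and set $h=\lfloor cm/(g^2\log(2m))\rfloor\ge1$. There are distributions $\mu_0,\mu_1$ on $[-1,1]^m$ such that:*

1. *$\|\theta'\|\ge\|\theta\|+g$ almost surely for $\theta\sim\mu_0$ and $\theta'\sim\mu_1$;*
2. *the laws of $h$ conditionally independent draws from $\theta$, under $\theta\sim\mu_0$ and under $\theta\sim\mu_1$, are within total variation distance $1/10$.*

*Proof.* Let $\rho_L$ be the uniform distance on $[-1,1]$ from $|x|$ to the polynomials of degree at most $L$. By Bernstein's theorem, $\rho_L\ge c_1/L$ for a universal $c_1>0$. For even $L$, Lemma 1 of Cai and Low (2011) provides distributions $\nu_0,\nu_1$ on $[-1,1]$ whose first $L$ moments agree and that satisfy $\int|x|\,d\nu_1-\int|x|\,d\nu_0=2\rho_L$.

Take $L=2\lceil\log_2(10m)\rceil$ and $\Lambda=g/\rho_L\le gL/c_1$. For small $c$ we have $\Lambda\le1$. Let $\mu'_0$ and $\mu'_1$ be the $m$-fold products of $\nu_0$ and $\nu_1$, scaled by $\Lambda$. The two means of $\|\theta\|$ differ by $2g$.

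By Hoeffding's inequality, $\|\theta\|$ deviates from its mean by more than $g/2$ with probability at most $2\exp(-m\rho_L^2/2)$. This is at most $1/100$ for all $m\ge m_0$, where $m_0$ is universal. For such $m$, obtain $\mu_0$ and $\mu_1$ by conditioning $\mu'_0$ and $\mu'_1$ on a deviation of at most $g/2$. This gives the first property, and it changes each prior by at most $1/100$ in total variation.

We now compare the draws under $\mu'_0$ and $\mu'_1$. Condition on the $h$ indices, whose law is the same in both cases, and let $h_j$ be the number of occurrences of $j$. The signs belonging to different indices are then independent. The signs $b_1,\dots,b_{h_j}$ of index $j$ have density

$$\sum_{J\subseteq[h_j]}\mathbb E\big[\theta_j^{|J|}\big]\prod_{l\in J}b_l$$

with respect to the uniform distribution. Moments of order $r\le L$ agree, and moments of order $r>L$ differ by at most $2\Lambda^r$. The total variation distance is therefore at most

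$$\sum_j\mathbb E\Big[\Big(\sum_{r>L}\binom{h_j}r\Lambda^{2r}\Big)^{1/2}\Big]\le_{(a)}m\Big(\sum_{r>L}\Big(\frac{eh\Lambda^2}{Lm}\Big)^r\Big)^{1/2}\le_{(b)}m\,2^{-L}\le\frac1{100}.$$

The first expression follows from the Cauchy–Schwarz inequality and Parseval's identity. Step $(a)$ uses Jensen's inequality and $\mathbb E\binom{h_j}r=\binom hrm^{-r}\le(eh/(rm))^r$. Step $(b)$ uses

$$\frac{eh\Lambda^2}{Lm}\le\frac{ecL}{c_1^2\log(2m)}\le\frac14,$$

which holds for small $c$. Including the effect of conditioning, the distance is at most $3/100$.

For $m<m_0$, let $\mu_0$ and $\mu_1$ be the point masses at $0$ and at $(g,\dots,g)$. The Kullback–Leibler divergence of one draw is at most $g^2$. By Pinsker's inequality the distance is at most $\sqrt{hg^2/2}$, which is below $1/10$ for small $c$. ∎
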